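# A Dichotomy for Maximum Likelihood over Affine-Invariant, Multiplicative Classes of Densities

Claude

*Autonomous unpublished manuscript*

## Summary

We consider any class of positive, continuous, bounded probability densities on $\mathbb R^d$ that is closed under affine changes of variable and, after normalization, under products and weighted geometric means. Only two things can happen. Either the class is dense among all densities and its likelihood is unbounded at every sample, or there is an even $k$ such that all its log-densities have nonpositive $k$th differences. In the second case the maximum likelihood estimate over the closure of the class exists for large samples, and is strongly consistent, whenever the true density lies in the closure and has a finite logarithmic moment. No compactness, entropy condition or uniform bound is assumed.

The maximal classes of the second kind form a sequence. The first consists of log-concave densities, and the others contain multimodal ones. If the negative logarithm of the true density grows between two powers of $|x|$ and $d\le 2k$, the squared Hellinger error is at most $n^{-2k/(2k+d)}$ times a power of $\log n$.

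## 1. Higher Order Concavity and Pointwise Convergence

Densities are taken with respect to Lebesgue measure on $\mathbb R^d$, and $B_r$ is the open ball of radius $r$ about the origin. The letter $k$ denotes an even integer, at least 2. Constants $C$ depend only on $d$ and $k$ unless we say otherwise.

Call $\varphi:\mathbb R^d\to[-\infty,\infty)$ *concave of order $k$* if it is finite and continuous on a nonempty open convex set $U$, satisfies
$$\Delta_h^k\varphi(x)=\sum_{i=0}^k(-1)^i\binom ki\varphi(x+ih)\le 0\qquad(x,\ x+kh\in U),$$
and is given off $U$ by $\varphi(y)=\limsup_{x\to y,\,x\in U}\varphi(x)$. Thus $\varphi$ is upper semicontinuous and equals $-\infty$ off $\overline U$. For smooth $\varphi$ the inequality says that the $k$th derivative along every line is nonpositive. On the line this notion is due to Popoviciu [14], whose numbering of the orders differs by one.

Let $\mathcal M_k$ consist of the functions $f=e^\varphi$ with $\varphi$ concave of order $k$ and $\int f\le1$, and write $U_f$ for the corresponding set $U$. Let $\mathcal K_k$ consist of those with $\int f=1$. For example, $\mathcal K_2$ is the class of upper semicontinuous log-concave densities, while $\mathcal K_4$ contains the bimodal density proportional to $\exp\{-(x^2-1)^2\}$.

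We say that $f_j$ *converges* to $f$ in $\mathcal M_k$ if $f_j\to f$ uniformly on compact subsets of $U_f$, and
$$\limsup_j f_j(y_j)\le f(y)\quad\text{whenever } y_j\to y. \tag{1.1}$$
Then $f_j(x)\to f(x)$ off the null set $\partial U_f$. This set depends only on the limit, and plays the part of the exceptional set of Crawford and Saunders [3].

The following facts are proved in Section 4.

**Proposition 1.** *There is a finite family $\mathcal D$ of open balls in $B_7$, depending only on $d$ and $k$, for which the following hold.*

*(a) Let $f\in\mathcal M_k$ and $A\ge1$. If every $D\in\mathcal D$ contains a point where $\log f\ge-A$, then $|\log f|\le CA$ on $B_1$, and*
$$\log f(x)\le C\log 2A+C\log(1+|x|)\qquad(x\in\mathbb R^d). \tag{1.2}$$

*(b) A sequence in $\mathcal M_k$ whose logarithms are uniformly bounded on $B_1$ has a subsequence converging in $\mathcal M_k$.*

*(c) If $f,g\in\mathcal M_k$ have logarithms bounded on $B_1$, then $\sqrt{fg}\in\mathcal M_k$.*

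*(d) Every $L^1$ limit of members of $\mathcal K_k$ has a version in $\mathcal K_k$.*

## 2. Maximum Likelihood under a Shape Constraint

For a distribution $F$ and a density $g$ put
$$\ell(g,F)=\int\log g\,dF,\qquad \lambda(F)=\int\log(1+|x|)\,dF.$$
If $F_n$ is the empirical distribution of a sample, $\ell(\cdot,F_n)$ is its normalized log-likelihood. When $g\in\mathcal K_k$ and $\lambda(F)<\infty$, inequality (1.2), applied in suitable coordinates, shows that $\ell(g,F)$ is well defined in $[-\infty,\infty)$. A likelihood is called bounded if it is bounded above.

Crawford and Saunders [3], adapting the argument of Wald [20], deduce consistency from a compactification of the class and an integrable envelope. Their unimodal example needs a prior bound on the height, and without one no estimate exists (cf. [1]). Other general theorems [13, 16, 19] likewise include compactness, an envelope or an entropy bound among their hypotheses. Some classes that need no prior bound have been found and treated individually, notably the log-concave densities [5, 6, 7] and other transforms of concave functions [17].

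We ask which classes behave in this way, and answer for all classes $\mathcal E$ with the following properties.

**Condition 1.** $\mathcal E$ is a nonempty class of probability densities on $\mathbb R^d$, each of which is positive, continuous and bounded. No common bound or modulus of continuity is required.

**Condition 2.** If $f\in\mathcal E$ and $T$ is an invertible affine map, the density proportional to $f\circ T$ is in $\mathcal E$.

**Condition 3.** If $f,g\in\mathcal E$, $\alpha,\beta\ge0$ and $\alpha+\beta\ge1$, the density proportional to $f^\alpha g^\beta$ is in $\mathcal E$.

Condition 2 says that membership depends on shape alone. Condition 3 is equivalent to closure under products and weighted geometric means. The class of all densities allowed by Condition 1 satisfies the other two conditions, so the conditions impose no restriction on size. We shall show that any restriction at all, in the sense that $\mathcal E$ is not dense, is enough to make maximum likelihood work.

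The nearest characterization we know is that of Ishige, Salani and Takatsu [9]. They single out log-concavity by closure under scalar multiples and powers, among properties already defined by the concavity of a fixed transform. Here no inequality is given in advance.

The first lemma produces an inequality from a bounded likelihood. Its use of geometric means to obtain a Cauchy sequence is familiar from the theory of log-convex families; cf. Csiszár and Matúš [4].

**Lemma 1.** *Let $\mathcal E$ satisfy Conditions 1 and 3, and let $F$ have compact support. If $\ell(\cdot,F)$ is bounded on $\mathcal E$, there is a density $g$ in the $L^1$ closure of $\mathcal E$ such that*
$$\int\log f\,dF\le\int g\log f\qquad(f\in\mathcal E). \tag{2.1}$$

*Proof.* Let $s$ be the supremum and let $\ell(f_j,F)\to s$. Condition 3 gives
$$\tfrac12\ell(f_i,F)+\tfrac12\ell(f_j,F)-\log\int\sqrt{f_if_j}\le s.$$
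Hence $\int\sqrt{f_if_j}\to1$, and $f_j$ converges in $L^1$ to a density $g$.

For $f\in\mathcal E$ and $0<t<1$, Condition 3 also gives
$$\ell(f_j,F)+t\,\ell(f,F)-\log\int f_jf^t\le s.$$
Since $f$ is bounded, we may let $j\to\infty$ to obtain
$$\ell(f,F)\le t^{-1}\log\int gf^t\le\int g\,\frac{f^t-1}{t}.$$
Let $t\downarrow0$ and use monotone convergence. ∎

The passage from a mean value relation to a differential one is classical for compactly supported measures (cf. [11, 21]), and Case 1 below follows that pattern. We know nothing about the tails of $g$, however, and Case 2 needs a different argument.

**Lemma 2.** *Let $\mu\ne\gamma$ be probability measures on the line, with $\mu$ compactly supported. Let $\mathcal H$ be the set of continuous real functions $u$ which are bounded above and satisfy*
$$\int u(b+ts)\,\mu(ds)\le\int u(b+ts)\,\gamma(ds)\qquad(b,t\in\mathbb R). \tag{2.2}$$
*Suppose that $\int e^{u_0}<\infty$ for some $u_0\in\mathcal H$. Then there is an even $k\ge2$ such that every member of $\mathcal H$ is concave of order $k$. If $\mu$ is carried by $N$ points and $\gamma$ is absolutely continuous, we may take $k\le2N-2$.*

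*Proof.* Convolution with a smooth, compactly supported density maps $\mathcal H$ into itself, so it suffices to treat smooth $u$. By Jensen's inequality, a smoothed $u_0$ tends to $-\infty$ at $\pm\infty$. We replace $u_0$ by such a function.

Let $m\ge0$ be the largest integer such that the moments of $\gamma$ up to order $2m$ exist and equal those of $\mu$. There is a largest one because $\mu$ is determined by its moments.

*Case 1: $\gamma$ has a finite moment of order $2m+2$.* Let $j\in\{2m+1,2m+2\}$ be the first order for which $M=\int s^j\,d(\gamma-\mu)\ne0$. Let $T$ be the Taylor polynomial of degree $j-1$ of $z\mapsto u(b+z)$. Since $u$ is bounded above, there is a $c$ with $u(b+z)-T(z)\le c|z|^j$ for all $z$. Subtract $T(ts)$ from both integrands in (2.2), divide by $|t|^j$, and let $t\to0$ from either side. Fatou's lemma gives
$$(\pm1)^jM\,u^{(j)}(b)\ge0.$$
If $j=2m+2$ and $M<0$, take $k=2m+2$.

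Otherwise $u^{(2m+2)}\ge0$ everywhere, so $u$ lies above each of its Taylor polynomials of degree $2m+1$. These are therefore bounded above, which forces $u^{(2m+1)}\equiv0$. Thus $u$ is a polynomial of degree at most $2m$ that is bounded above. Since $u_0$ is not constant, $m\ge1$. It follows that $u^{(2m)}\le0$, and we take $k=2m$.

*Case 2: that moment is infinite.* We claim that $m\ge1$ and that $k=2m$ will do. Supposing not, we construct a smooth function $w$, bounded above by a multiple of $1+x^{2m}$ and satisfying (2.2), such that $R=w^{(2m)}$ has
$$\sup R>\limsup_{|x|\to\infty}R(x). \tag{2.3}$$

If $m=0$, take $w=u_0$. If $m\ge1$, then after a translation some smooth $u\in\mathcal H$ has $u^{(2m)}(0)>0$. Let $T$ be its Taylor polynomial of degree $2m-1$ at 0, let $\kappa(\theta)=(1-\theta)^{2m-1}/(2m-1)!$, and put
$$R(x)=\frac{u(x)-T(x)}{x^{2m}}=\int_0^1u^{(2m)}(\theta x)\kappa(\theta)\,d\theta,\qquad w(x)=\int_0^1x^{2m}R(\theta x)\kappa(\theta)\,d\theta.$$
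Then $R$ is smooth, $R(0)>0$, and its upper limit at infinity is at most 0. So (2.3) holds and $R$ is bounded above. The function $x^{2m}R(\theta x)=\theta^{-2m}(u-T)(\theta x)$ satisfies (2.2) and has $2m$th derivative $u^{(2m)}(\theta x)$. Integrating in $\theta$ shows that $w$ satisfies (2.2) and that $w^{(2m)}=R$.

By (2.3), $R$ attains its maximum at some $x_0$. Let $T^*$ be the Taylor polynomial of degree $2m$ of $z\mapsto w(x_0+z)$, and put $V(z)=T^*(z)-w(x_0+z)$. Then
$$V^{(2m)}(z)=R(x_0)-R(x_0+z)\ge0,$$
and the right side is bounded away from zero for large $|z|$. The derivatives of $V$ at 0 vanish up to order $2m+1$. Hence $V\ge0$, and $V(z)\ge c>0$ when $|z|$ exceeds some $z_1$. By (2.2),
$$\int V(ts)\,\gamma(ds)\le\int V(ts)\,\mu(ds).$$

If $V^{(2m+2)}(0)>0$, divide by $t^{2m+2}$ and apply Fatou's lemma as $t\downarrow0$. If $V^{(2m+2)}(0)=0$, the right side is $O(t^{2m+3})$, so $\gamma(|s|>z_1/t)=O(t^{2m+3})$. Either way $\gamma$ has a finite moment of order $2m+2$. This contradiction proves the claim.

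For the last assertion, let $\pi(s)=\prod_{i=1}^N(s-s_i)^2$, where the $s_i$ carry $\mu$. Since $\int\pi\,d\gamma>0=\int\pi\,d\mu$, we have $m\le N-1$. If $m=N-1$, the same inequality excludes the alternative $j=2m+2$, $M<0$. Hence $k\le2N-2$. ∎

In the opposite direction we have the following bound.

**Lemma 3.** *Suppose that $\lambda(F)<\infty$ and $F(D)\ge p>0$ for all $D\in\mathcal D$. If $g\in\mathcal K_k$ and $\ell(g,F)>-\infty$, then $g$ satisfies the hypothesis of Proposition 1(a) with an $A\ge1$ for which*
$$\ell(g,F)\le-p(A-1)+C\log2A+C\lambda(F). \tag{2.4}$$

*Proof.* Take $A=1+\max_{D}(-\sup_D\log g)^+$, which is finite. If $A>1$, then $\log g\le1-A$ throughout some $D$. Use this bound on $D$ and (1.2) elsewhere. If $A=1$, use (1.2) everywhere. ∎

**Theorem 1.** *If $\mathcal E$ satisfies Conditions 1–3, the following are equivalent.*

*(a) $\mathcal E$ is not $L^1$ dense in the set of all probability densities.*

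*(b) The likelihood is bounded on $\mathcal E$ for at least one finite sample.*

*(c) $\mathcal E\subset\mathcal K_k$ for some even $k$.*

*Proof.* Assume (c). Members of $\mathcal K_k$ have convex support, so Proposition 1(d) gives (a). Lemma 3 gives (b) for any sample that meets every $D\in\mathcal D$.

Under (a), some bounded, compactly supported density $q$ lies outside the closure of $\mathcal E$. Let $F$ have density $q$, so that $\ell(\cdot,F)\le\int q\log q<\infty$. Under (b), let $F$ be the empirical distribution of the sample. In both cases Lemma 1 applies, and the distribution $G$ with density $g$ differs from $F$. By the Cramér–Wold theorem there is a vector $e$ such that the images $\mu$ and $\gamma$ of $F$ and $G$ under $x\mapsto\langle e,x\rangle$ differ.

Let $f\in\mathcal E$ and $\varphi=\log f$. By Condition 2 and (2.1),
$$\int\varphi\circ T\,dF\le\int\varphi\circ T\,dG$$
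for invertible affine $T$. This extends to all affine $T$, by continuity on the left and Fatou's lemma on the right. Taking $T(x)=y+(b+t\langle e,x\rangle)v$, we see that the restriction $u(s)=\varphi(y+sv)$ of $\varphi$ to any line belongs to $\mathcal H$. By Fubini's theorem, some such restriction has $\int e^u<\infty$. Lemma 2 gives one $k$ for all $f$ and all lines, which is (c). ∎

**Corollary to Theorem 1.** *Let $\mathcal K_k^\circ$ consist of the positive, bounded members of $\mathcal K_k$. Among non-dense classes satisfying Conditions 1–3, the maximal ones are exactly $\mathcal K_2^\circ,\mathcal K_4^\circ,\mathcal K_6^\circ,\dots$.*

*Proof.* Each $\mathcal K_k^\circ$ satisfies the conditions. By Theorem 1 it is not dense, and every non-dense class satisfying them lies in one of these. It remains to see that $\mathcal K_k^\circ\not\subset\mathcal K_{k'}^\circ$ for $k'\ne k$. If $k'<k$, use the density proportional to $\exp(x_1^{k'}-|x|^k)$. If $k'>k$, use $\exp\{-|x|^2-(x_1^+)^{k-1}\}$, whose logarithm has a $k'$th derivative in $x_1$ that is not a measure. ∎

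In particular, a class satisfying Conditions 1–3 and strictly containing the positive log-concave densities has unbounded likelihood at every sample.

As in [3], the estimate must be sought among limits of the class. If $\mathcal E\subset\mathcal K_k$, we regard its $L^1$ closure as a subset of $\mathcal K_k$, by Proposition 1(d). This fixes the versions, since two members of $\mathcal K_k$ that agree almost everywhere are identical.

**Theorem 2** (Existence and consistency). *Let $\mathcal L$ be the closure of a non-dense class satisfying Conditions 1–3, or let $\mathcal L=\mathcal K_k$. Let $F$ have either a nonzero absolutely continuous part or a support with an interior point. Suppose that $\lambda(F)<\infty$ and that $\ell(g,F)>-\infty$ for some $g\in\mathcal L$.*

*Then $\ell(\cdot,F)$ has a unique maximizer $f_*$ in $\mathcal L$. For independent observations from $F$, with probability one:*

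*(i) the likelihood has a unique maximizer in $\mathcal L$ for all large $n$;*

*(ii) these maximizers, and indeed any $f_n\in\mathcal L$ with $\liminf\{\ell(f_n,F_n)-\ell(f_*,F_n)\}\ge0$, converge to $f_*$ in $\mathcal M_k$ and in $L^1$.*

*If $F$ has a density $f\in\mathcal L$ and $\lambda(F)<\infty$, all the hypotheses on $F$ hold and $f_*=f$.*

For $\mathcal L=\mathcal K_2$, existence and consistency of the estimate are known [5, 7].

*Proof.* We begin with two closure properties of $\mathcal L$. First, if $f,g\in\mathcal L$ have logarithms bounded on $B_1$, the normalization of $\sqrt{fg}$ is in $\mathcal L$. This follows from Proposition 1(c), Condition 3 and the $L^1$ continuity of weighted geometric means.

Second, if $g_j\in\mathcal L$ converge to $g$ in $\mathcal M_k$, then $g/\int g\in\mathcal L$. This is clear for $\mathcal K_k$. For the closure of $\mathcal E$, fix $f_0\in\mathcal E$ and $0<\alpha<1$. Hölder's inequality gives $\int_Wg_j^{1-\alpha}f_0^\alpha\le(\int_Wf_0)^\alpha$ for every Borel set $W$. By Vitali's theorem, $g_j^{1-\alpha}f_0^\alpha\to g^{1-\alpha}f_0^\alpha$ in $L^1$. The normalization of this limit is therefore in the closure of $\mathcal E$. Now let $\alpha\downarrow0$, with $g+f_0$ as dominating function.

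By an affine change of coordinates we may assume that $F(D)>0$ for all $D\in\mathcal D$. (If $F$ has an absolutely continuous part, use Lebesgue's density theorem.) Put $s=\sup_{\mathcal L}\ell(\cdot,F)$. Suppose that
$$F_j\to F\text{ weakly},\quad\lambda(F_j)\to\lambda(F),\quad g_j\in\mathcal L,\quad\liminf\ell(g_j,F_j)\ge s. \tag{2.5}$$
We claim that a subsequence of $g_j$ converges to a maximizer of $\ell(\cdot,F)$.

For large $j$ the numbers $F_j(D)$ are bounded away from zero. By (2.4) the constants $A$ belonging to the $g_j$ are bounded. By Proposition 1, a subsequence converges to $\theta g$, where $g\in\mathcal L$ and $0<\theta\le1$, and (1.2) holds along it with a common $A$. Realize $F_j$ and $F$ as the laws of random variables $Y_j\to Y$ almost surely. Fatou's lemma, with (1.1), (1.2) and the convergence of $\lambda(F_j)$, gives along this subsequence
$$s\le\limsup\ell(g_j,F_j)\le\ell(g,F)+\log\theta.$$
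So $s<\infty$, $\theta=1$, and $g$ is a maximizer, as claimed.

Taking $F_j=F$ proves existence. If $f$ and $g$ are maximizers, their logarithms are bounded on $B_1$ by Lemma 3. Their normalized geometric mean has value $s-\log\int\sqrt{fg}$, so $f=g$.

These arguments used only that $F$ charges every $D$, that $\lambda(F)<\infty$, and that $s>-\infty$. Almost surely the same is true of $F_n$ for large $n$, which proves (i). By the strong law, almost surely (2.5) holds for the empirical distributions and every sequence as in (ii). Every subsequence of $f_n$ then has a further subsequence converging to $f_*$. This and Scheffé's lemma prove (ii).

Finally let $F$ have density $f\in\mathcal L$. Then $\ell(f,F)\ge\ell(q,F)$ both for $q\in\mathcal L$ and for the density $q$ proportional to $(1+|x|)^{-d-1}$. The latter value is finite. So $\ell(f,F)>-\infty$ and $f_*=f$. ∎

## 3. Application to Estimation of a Multimodal Density

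For $k\ge4$ the class $\mathcal K_k$ permits several modes. Once $k$ is chosen, its estimate involves no bandwidth, penalty or bound. The price of a higher order is a larger minimum sample.

**Theorem 3.** *Let $\mathcal E$ satisfy Conditions 1–3.*

*(i) If the likelihood is bounded on $\mathcal E$ at a sample of size $n$, then $n>d$ and $\mathcal E\subset\mathcal K_k$ for some $k\le2(n-d)$.*

*(ii) It is bounded at some sample of size $d+1$ if and only if every member of $\mathcal E$ is log-concave.*

*(iii) For $d=1$, it is bounded at a given sample with $N$ distinct values if and only if $\mathcal E\subset\mathcal K_k$ for some $k\le2N-2$.*

*Proof.* In the proof of Theorem 1 any $e\ne0$ will serve, since $\mu$ is discrete and $\gamma$ is absolutely continuous. Choose $e$ so that $\min(n,d)$ sample points have the same projection. Then $\mu$ has at most $\max(1,n-d+1)$ atoms. Lemma 2 gives (i) and the necessity in (ii) and (iii).

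The mean of a concave $\log f$ over the vertices of a simplex is at most its mean over the simplex. By Jensen's inequality this is at most minus the logarithm of the volume. This completes (ii).

For (iii) we use a standard moment argument (cf. [10]). Let $k=2r$, so that $N\ge r+1$. The empirical distribution is a finite mixture of measures with exactly $r+1$ atoms. It suffices to treat one such measure $\mu$, with atoms $x_0<\dots<x_r$.

There is a bounded density $q$ on $[x_0,x_r]$ with the same moments as $\mu$ up to order $2r-1$. Otherwise separation would give a nonzero polynomial of degree less than $2r$, nonnegative on this interval and vanishing at all the atoms. Such a polynomial would have $2r$ zeros, counting multiplicity.

Let $\varphi$ be smooth and concave of order $2r$. Interpolate it by a polynomial $p$ of degree less than $2r$, simply at $x_0,x_r$ and doubly at the other atoms. Hermite's remainder formula gives $p\le\varphi$ on $[x_0,x_r]$. Hence
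$$\int\varphi\,d\mu=\int p\,d\mu=\int pq\le\int\varphi q.$$
By smoothing, this holds for $\varphi=\log f$ with $f\in\mathcal E$. The right side is then at most $\int q\log q$. ∎

In return, a higher order gives a faster bound on the error. Put
$$r_n=n^{-2k/(2k+d)}\quad(d\le2k),\qquad r_n=n^{-k/d}\quad(d>2k).$$

**Theorem 4.** *Let the observations be independent with density $f\in\mathcal K_k$, where for positive constants $a,b,c,c'$,*
$$c|x|^a-c'\le-\log f(x)\le c'(1+|x|)^b\qquad(x\in\mathbb R^d). \tag{3.1}$$
*There are $K$ and $n_0$, depending only on $d$, $k$ and these constants, with the following property. For $n\ge n_0$, with probability at least $1-n^{-2}$, every $g\in\mathcal K_k$ with $\ell(g,F_n)\ge\ell(f,F_n)$ satisfies*
$$\int(\sqrt g-\sqrt f)^2\le r_n(\log n)^K.$$

The proof is in Section 5. The theorem covers the maximum likelihood estimate over any subclass of $\mathcal K_k$ containing $f$.

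For $d\le2k$ no estimate has a better exponent uniformly over such densities. Indeed, take the density proportional to $e^{-|x|^k}$ and perturb it on the unit cube by any function of integral zero whose derivatives up to order $k$ are small. The results lie in $\mathcal K_k$ and satisfy (3.1) with common constants. The classical hypercube lower bound $n^{-2k/(2k+d)}$ applies to them (cf. [18], Chapter 2).

For $k=2$ and $d=3$ the exponent is $4/7$, which Feng, Guntuboyina, Kim and Samworth [8] obtained for a class of log-concave densities including the normal ones. Ki, Kim and Guntuboyina [12] have recently accommodated several modes on the line by bounding the positive variation of $(\log f)'$ by a tuning constant. They obtain $n^{-4/5}$ up to a logarithm. The class $\mathcal K_4$, which is not comparable with theirs, needs no such constant and gives the exponent $8/9$ on the line under (3.1). We do not discuss computation.

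## 4. Appendix, Compactness

For $k\ge4$ and $d\ge2$, the defining inequality says nothing directly about a sample in general position, since it involves $k+1$ collinear points. We therefore work with cones joining single points to a ball.

**Lemma 4.1.** *Let $\varphi$ be concave of order $k$, with $|\varphi|\le S$ on $B_1$, where $S\ge1$.*

*(i) For $x\in B_{1/2}$, $y\in\mathbb R^d$ and $0<\theta<1$,*
$$\varphi((1-\theta)y+\theta x)\ge(1-\theta)\varphi(y)-C\theta S(1+|y|)^k.$$

*(ii) $\varphi$ has Lipschitz constant at most $CS$ on $B_{1/2}$.*

*(iii) If $\int e^\varphi\le1$, then $\varphi(y)\le C\log2S+C\log(1+|y|)$ for all $y$.*

*Proof.* For a unit vector $v$, consider $u(t)=\varphi(x+tv)$ on the interval where $x+tv\in U$. This interval contains $[-\frac12,\frac12]$. If $u$ is smooth, then $u^{(k)}\le0$, and since $k$ is even,
$$u''(t)\le\sum_{i=0}^{k-3}u^{(i+2)}(s)\frac{(t-s)^i}{i!}.$$
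(The sum is empty when $k=2$.) Integrate in $s$ against a fixed smooth density supported in $(-\frac14,\frac14)$, and integrate by parts. This gives
$$u''(t)\le CS(1+|t|)^{k-2}. \tag{4.1}$$
By smoothing, (4.1) holds in general in the sense of distributions.

If $y\in U$, point $v$ toward $y$. Then $u(t)-CS(1+|y|)^{k-2}t^2$ is concave on $[0,|y-x|]$, and (i) follows. For $y\in\partial U$, pass to the limit along points $y_j\in U$ with $y_j\to y$ and $\varphi(y_j)\to\varphi(y)$. Off $\overline U$ there is nothing to prove.

By (4.1), $u(t)-CSt^2$ is concave on $[-\frac12,\frac12]$, and it is bounded there by a multiple of $S$. So are its one-sided derivatives at 0, for every $x$ and $v$. This proves (ii).

For (iii), let $H=\varphi(y)>0$, $M=CS(1+|y|)^k$ and $\theta=1/(2+H+M)$. By (i), $\varphi\ge H-1$ on a ball of radius $\theta/2$. Hence $e^H\le C(2+H)^d(1+M)^d$, which gives (iii). ∎

*Proof of Proposition 1.* (a) Let $0<\varepsilon\le\frac12$, to be fixed below. Choose $\mathcal D$ so that every ball of radius $\varepsilon$ centered in $B_6$ contains a member of $\mathcal D$. Each such ball then contains a point where $\varphi=\log f\ge-A$. In particular it meets $\overline U$, and a separating hyperplane shows that $B_5\subset U$. So $S=\max(1,\sup_{B_1}|\varphi|)$ is finite.

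Given $z\in B_3$, choose $y$ with $|y-2z|<\varepsilon$ and $\varphi(y)\ge-A$. Then $z$ is the midpoint of $y$ and a point of $B_{1/2}$, so Lemma 4.1(i) gives $\varphi(z)\ge-A-CS$. With (iii) we get $|\varphi|\le C(A+S)$ on $B_3$. By (ii), rescaled, $\varphi$ has Lipschitz constant at most $C_1(A+S)$ on $B_{3/2}$, where $C_1$ does not depend on $\varepsilon$. Consequently, on $B_1$,
$$-A-C_1\varepsilon(A+S)\le\varphi\le C\log2S.$$
Fix $\varepsilon$ so that $C_1\varepsilon\le\frac12$. It follows that $S\le CA$, and Lemma 4.1(iii) gives (1.2).

(b) Let $\varphi_j$ be the logarithms. By Lemma 4.1(iii) they are uniformly bounded above on bounded sets. Every sequence of extended real functions on $\mathbb R^d$ has a hypo-convergent subsequence ([15], Theorem 7.6). That is, along a subsequence there is an upper semicontinuous $\varphi$ such that $\limsup\varphi_j(y_j)\le\varphi(y)$ whenever $y_j\to y$, and for each $y$ some sequence $y_j\to y$ has $\varphi_j(y_j)\to\varphi(y)$.

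Let $U$ be the set of points having a neighborhood on which the $\varphi_j$ are uniformly bounded for large $j$. It is open and contains $B_1$, and $\varphi$ is finite on it. Suppose $x\in U$ and $\varphi(y)>-\infty$, and choose $y_j\to y$ with $\varphi_j(y_j)\to\varphi(y)$. Apply Lemma 4.1(i) at $y_j$, with a small ball about $x$ in place of $B_1$. It shows that $(1-\theta)y+\theta x\in U$ for $0<\theta<1$. Thus $U$ is convex and $\varphi=-\infty$ off $\overline U$.

By Lemma 4.1(ii), $\varphi_j\to\varphi$ locally uniformly on $U$. So $\varphi$ is continuous there and $\Delta_h^k\varphi\le0$. Passing to the limit in Lemma 4.1(i), with $x=0$, gives
$$\liminf_{\theta\downarrow0}\varphi((1-\theta)y)\ge\varphi(y). \tag{4.2}$$
With upper semicontinuity, this shows that $\varphi$ has the required boundary values. Fatou's lemma gives $\int e^\varphi\le1$.

(c) The function $\frac12(\log f+\log g)$ is upper semicontinuous and has the required properties on $U_f\cap U_g$. If it is finite at $y$, then $(1-\theta)y\in U_f\cap U_g$, and Lemma 4.1(i) gives (4.2). So its boundary values are also as required.

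(d) Let $f_j\to f$ in $L^1$ and, after passing to a subsequence, almost everywhere. By Lebesgue's density theorem we may choose affine coordinates in which $\{f>0\}$ meets every $D\in\mathcal D$ in positive measure. Every $D$ then contains a point where $f_j$ has a positive limit. Apply (a) and (b). ∎

## 5. Appendix, The Rate of Convergence

We use dyadic piecewise polynomial approximation, in the manner of Birman and Solomjak [2]. Cubes are half open, and $tQ$ is the cube concentric with $Q$ and $t$ times as wide. Generation $j$ consists of the $2^{jd}$ congruent dyadic subcubes of $Q$. All polynomials in this section have degree less than $k$.

**Lemma 5.1.** *Let $\psi$ be concave of order $k$, with $|\psi|\le S$ on $5Q$. Let $e(q)$ be the error of best uniform polynomial approximation to $\psi$ on $q$. The sum of $e(q)$ over generation $j$ is at most $CS2^{j(d-k)}$.*

*Proof.* We may take $Q$ to be a unit cube and, by smoothing, take $\psi$ to be smooth on $4Q$. Let $w=\psi-p$, with $p$ a polynomial, and let $y\in q$. The inequalities $\Delta_h^kw(y)\le0$ and $\Delta_h^kw(y-h)\le0$ bound $w(y)$ from above and below. Together they give
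$$|w(y)|\le C\sum_{-1\le i\le k,\ i\ne0}|w(y+ih)|.$$
Average over $|h|<2^{-j}/k$, and choose $p$ by Poincaré's inequality of order $k$ on $3q$. We obtain
$$e(q)\le C2^{jd}\int_{3q}|w|\le C2^{j(d-k)}\int_{3q}|D^k\psi|.$$

The cubes $3q$ have bounded overlap, so it remains to show that $\int_{3Q}|D^k\psi|\le CS$. A form of degree $k$ is determined by its values on a fixed finite set of unit vectors $v$. Therefore
$$|D^k\psi|\le C\sum_v|\partial_v^k\psi|=-C\sum_v\partial_v^k\psi.$$
Multiply by a smooth nonnegative function equal to 1 on $3Q$ and supported inside $4Q$, and integrate by parts. ∎

**Lemma 5.2.** *Let $F$ have a density $f$ with $0<\sup_Qf\le2\inf_Qf$, and let $n\ge2$. With probability at least $1-n^{-4}$,*
$$\int_Qw\,d(F_n-F)\le C(\log n)^2\Big\{\Big(r_n\int_Qw^2\,dF\Big)^{1/2}+Sr_n\Big\}$$
*for all $S$ and all differences $w$ of two functions that are concave of order $k$ and bounded in absolute value by $S$ on $5Q$.*

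*Proof.* Let $J$ and $j_0$ be the largest integers with $2^{Jd}\le n$ and $2^{j_0(2k+d)}\le n$. Apply Bernstein's inequality to a polynomial basis on each of the at most $2n$ cubes of generations up to $J$. With the stated probability, for all these cubes $q$ and all polynomials $p$,
$$\Big|\int_qp\,d(F_n-F)\Big|\le C\log n\,\Big(\sqrt{F(q)/n}+1/n\Big)\sup_q|p|. \tag{5.1}$$
In generation $j$ we have $F(q)\le2\cdot2^{-jd}$.

Let $w_j$ be a best uniform polynomial approximation to $w$ on each cube of generation $j$, and let $e(q)$ now denote its errors. Write
$$w=w_{j_0}+\sum_{j_0<j\le J}(w_j-w_{j-1})+(w-w_J).$$
By (5.1) and Lemma 5.1, the $j$th difference contributes at most $CS2^{j(d/2-k)}n^{-1/2}\log n$. For $j_0\le j\le J$ we have $2^{j(d/2-k)}n^{-1/2}\le Cr_n$, as one checks at the two endpoints. So the differences together contribute at most $CSr_n(\log n)^2$.

In generation $J$, (5.1) gives $F_n(q)+F(q)\le Cn^{-1}\log n$. By Lemma 5.1, the last term contributes at most $CSn^{-k/d}\log n\le CSr_n\log n$.

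In generation $j_0$ we have $|w_{j_0}|\le4S$. Equivalence of norms on polynomials also gives
$$\sqrt{F(q)}\,\sup_q|w_{j_0}|\le C\Big(\int_qw^2\,dF\Big)^{1/2}+C\sqrt{F(q)}\,e(q).$$
Insert these bounds in (5.1) and sum over $q$. The Cauchy–Schwarz inequality, Lemma 5.1 and $2^{j_0d}/n\le r_n$ complete the proof. ∎

*Proof of Theorem 4.* Write $X\lesssim Y$ if $X\le Y(\log n)^K$ for $n\ge n_0$, with $K$ and $n_0$ of the kind allowed in the theorem. Let $\varphi=\log f$ and $R=(\log n)^{2/a}$. By (3.1), $F(|x|\ge R)\le n^{-4}$ for large $n$. By (3.1) and Lemma 4.1(ii), both $|\varphi|$ and the Lipschitz constant of $\varphi$ are $\lesssim1$ on $B_{2R}$.

Tile $\mathbb R^d$ by cubes of small side $\rho$, called cells. For an odd integer $M$, call the $M^d$ cells in $MQ$ the neighbors of the cell $Q$. Rescaling Proposition 1(a), we can fix $M=M(d,k)\ge5$ so that the following holds:

(5.2) If $e^\psi\in\mathcal K_k$, $A\ge1$, and every neighbor of $Q$ contains a point where $\psi\ge-A$, then $|\psi|\le C(A+\log\rho^{-1})$ on $5Q$.

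Let $\mathcal Q$ be the set of cells meeting $B_R$. Take $\rho^{-1}$ to be a power of $\log n$ so large that $f$ varies by a factor of at most 2 on $MQ$ for each $Q\in\mathcal Q$. The number of cells in $\mathcal Q$ is $\lesssim1$, and $\mathcal Q$ includes all cells of mass at least $r_n/2$.

Since $nr_n$ is a positive power of $n$, binomial tail bounds show that, for large $n$, the following all hold with probability at least $1-n^{-2}$:

- The sample lies in $B_R$, and $F_n(D)\ge F(D)/2$ for $D\in\mathcal D$.
- For $Q\in\mathcal Q$, the conclusion of Lemma 5.2 holds and $F_n(Q)\le2\max(F(Q),r_n)$.
- If a cell has $F(Q)\ge r_n/2$, then $F_n(Q)\ge F(Q)/2$.

On this event let $g=e^\psi$ be as in the theorem, and put $w=\psi-\varphi$. We have $-\ell(g,F_n)\lesssim1$ and $\lambda(F_n)\lesssim1$. By Lemma 3 and (1.2), there is a $T$ with $1\le T\lesssim1$ such that $w\le T$ and $|\varphi|\le T$ on $B_{2R}$.

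Define the additive set function
$$\Lambda(W)=\int_Ww\,dF_n-\int_W(g-f)+\frac12\int_W(\sqrt g-\sqrt f)^2.$$
The assumption on the likelihood gives $\int(\sqrt g-\sqrt f)^2\le2\Lambda(\mathbb R^d)$. Also,
$$\Lambda(W)\le\int_Ww\,dF_n+2F(W). \tag{5.3}$$
So the region outside the cells of $\mathcal Q$ contributes at most $2n^{-4}$, and $\Lambda(Q)\le4T\max(F(Q),r_n)$ for $Q\in\mathcal Q$.

Call a cell *heavy* if $F(Q)\ge r_n$. Call it *poor* if $F(Q)\ge r_n/2$ and $w<-T'$ throughout $Q$, where $T'=4+16M^dT$. By (5.3), a poor cell $Q'$ has $\Lambda(Q')\le-8M^dT\,F(Q')$, while each of its heavy neighbors has $\Lambda(Q)\le8T\,F(Q')$. Hence the poor cells and their heavy neighbors together contribute at most zero. Each cell of $\mathcal Q$ that is neither poor nor heavy contributes at most $4Tr_n$.

There remain the heavy cells $Q$ with no poor neighbor. Every neighbor of such a cell has mass at least $r_n/2$, and so contains a point where $\psi\ge-T'-T$. By (5.2), $|\psi|$ and $|\varphi|$ are at most $S$ on $5Q$, where $1\le S\lesssim1$.

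The elementary inequalities $e^w-1-w\ge(e^{w/2}-1)^2$ and $e^w-1-w\ge w^2/(2+|w|)$ now give
$$\begin{aligned}\Lambda(Q)&=\int_Qw\,d(F_n-F)-\int_Q\Big\{e^w-1-w-\tfrac12(e^{w/2}-1)^2\Big\}dF\\&\le\int_Qw\,d(F_n-F)-\frac1{8S}\int_Qw^2\,dF.\end{aligned}$$
By Lemma 5.2 this is at most $CSr_n(\log n)^4$. Summing over the cells gives $\Lambda(\mathbb R^d)\lesssim r_n$. ∎

## 6. Appendix, The Role of the Conditions

The following examples show how the dichotomy fails when the conditions are relaxed.

*Positivity cannot simply be dropped.* On the line, take the densities supported on compact intervals whose logarithms are continuous and convex there. This class is affine invariant, is closed under the operations of Condition 3 whenever they are defined, and is not dense. A spike at the smallest observation makes the likelihood unbounded at every sample.

*Changes of location and scale in each coordinate do not suffice in Condition 2.* In the plane, take all products $f_1(x_1)f_2(x_2)$ of positive, continuous, bounded densities. Conditions 1 and 3 hold and the class is not dense, but the likelihood is always unbounded.

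*Powers alone do not suffice in Condition 3.* The positive, continuous, unimodal densities on the line are closed under affine maps and normalized powers $f^\alpha$, $\alpha\ge1$. They are not dense, and their likelihood is always unbounded. This is the reason for the bound on the height in [3].

*Geometric means alone do not suffice in Condition 3.* Take the densities proportional to $\nu e^w$, with $\nu$ normal, $w$ continuous and $0\le w\le1$. They are closed under affine maps and weighted geometric means. At a sample not contained in a hyperplane, the supremum of $\ell(\cdot,F_n)$ is finite and exceeds the normal maximum by exactly 1. It is approached by taking $w=1$ at the observations and $w=0$ off a set of very small measure. So there are approximate maximizers converging in $L^1$ to a normal density, whichever member of the class is true.

The logarithmic moment in Theorem 2 is used to integrate the envelope (1.2). Every log-concave density has such a moment. We do not know whether the assumption can be omitted for all correctly specified models of higher order.
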